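# Matrix-Valued Occupation Measures in Robust Constrained Markov Decision Models: A Spectral Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a constrained Markov decision process whose transition probabilities belong to an $s$-rectangular uncertainty set. Each cost has its own worst case, so in general no single occupation measure evaluates all the costs of a stationary policy. We show that a matrix-valued one does, provided that the set at each state is a joint numerical range, such as a polytope or an ellipsoid. Every worst-case cost is then a largest eigenvalue, and the robust problem can be written exactly without dual variables. For ellipsoids of $r$ different shapes and dimension at least two, the matrices must have order at least $2^r$, and this bound is attained. For ellipsoids cut by polyhedral constraints, no finite order suffices in general. We also determine the worst-case costs of models with rational data. When the ellipsoids lie in the probability simplex, these are exactly the totally real algebraic numbers that are the largest of their conjugates. When the simplex may cut the ellipsoids, they are all the real algebraic numbers. We illustrate the results on a machine replacement problem.

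## 1 Introduction

A Markov decision process (MDP) describes a system that moves randomly among states under the actions of one decision-maker, who incurs a running cost at each step [1]. In a constrained Markov decision process (CMDP), there are several running costs. One expected discounted cost is minimized, and the others must respect given bounds. For example, the owner of a machine may minimize its working cost subject to a limit on the production lost during repairs. The theory of CMDPs rests on the occupation measure of a policy, which lists the discounted frequencies of the state-action pairs. This one vector evaluates every cost, and it turns a CMDP problem into a linear programming (LP) problem [2].

Transition probabilities are usually estimated, which motivates optimizing against the worst member of an uncertainty set. Dynamic programming extends to sets that are separable across state-action pairs [3, 4], across states [5], or across common factors [6]. For norm balls, the occupation measure under the worst-case probabilities was derived in [7], and it depends on the cost. Exact values have received attention more recently. The complexity of polyhedral models was classified in [8], and a polyhedral model with an irrational optimal value was given in [9]. Under Euclidean balls, worst-case costs can encode sums of square roots [10].

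In a robust CMDP problem, different costs have different worst cases. A primal-dual algorithm for this problem was proposed in [11], and NP-hardness over stationary policies was shown in [12]. For uncertainty of rank one, an exact reformulation based on occupation measures was derived in [13]. Varagapriya [14] removed the rank restriction and allowed polyhedral and second-order cone constraints at each state. The reformulation in [14] no longer represents a policy by an occupation measure. Instead, it dualizes a separate second-order cone programming problem for each cost.

This leads us to ask whether a policy in the model of [14] still has a finite object, independent of the costs, that plays the role of its occupation measure. A list of ordinary occupation measures serves only when finitely many transition matrices cover all the worst cases. We therefore look for symmetric matrices $\rho(s,a)$ such that the worst-case value of *every* cost $c$ is the largest eigenvalue of $\sum_{s,a}c(s,a)\rho(s,a)$. We obtain the following answers.

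- Such matrices exist when the set at each state is a joint numerical range. They are explicit, satisfy a matrix form of the balance equations, and eliminate all the dual variables of [14] (Theorem 1).
- For ellipsoids of $r$ shapes and dimensions $\ell_1,\dots,\ell_r\ge2$, the least order lies between $2^r$ and $\ell_1\cdots\ell_r$. It is exactly $2^r$ for ellipses (Theorem 2).
- Joint numerical ranges form the largest class of sets for which existence is guaranteed. In particular, polytopes and ellipsoids are each admissible, but their intersections in general are not (Theorem 3).
- We characterize the worst-case costs of rational models with ellipsoidal and polyhedral constraints. The answer depends on whether the ellipsoids lie in the probability simplex (Theorem 4).

Our construction uses the operator determinants of Atkinson's multiparameter spectral theory [15]. Attia and Oliu-Barton [16, 17] applied these determinants to stochastic games with finitely many actions, which correspond here to polytopes. Their positivity is entrywise, whereas curved sets require the semidefinite order. For a sum of $r$ Euclidean distances, a Kronecker representation and the count of $2^r$ sign choices are due to Nie, Parrilo, and Sturmfels [18]. In our setting, the norms are coupled through a fixed-point equation. The obstruction in Theorem 3 is of the kind studied by Helton and Vinnikov [19]. To our knowledge, neither the matrix-valued measure nor the characterization of the worst-case costs has appeared before.

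Section 2 recalls the classical CMDP problem. Section 3 constructs the matrix-valued measure, and Section 4 treats ellipsoids and their intersections with polyhedra. Section 5 solves a machine replacement problem, and Section 6 concludes. Two algebraic arguments are placed in the appendices.

## 2 Constrained Markov decision processes

Let $S$ be a set of $n$ states, $A(s)$ the finite set of actions at $s$, and $\mathcal K$ the set of state-action pairs. We denote the initial distribution by $\gamma$, the discount factor by $\alpha\in(0,1)$, and the transition probabilities by $p(s'|s,a)$. The running costs are $c\in\mathbb R^{\mathcal K}$ and $d^k\in\mathbb R^{\mathcal K}$, with bounds $\xi_k$, for $k\in\mathbb K=\{1,\dots,K\}$.

A stationary policy $f\in F_S$ chooses action $a$ at state $s$ with probability $f(s,a)$. It induces a transition matrix $P_f$ and a vector $c_f\in\mathbb R^n$ with $c_f(s)=\sum_af(s,a)c(s,a)$. Its occupation measure is
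$$g_f(s,a)=(1-\alpha)\gamma^T(I-\alpha P_f)^{-1}e_s\,f(s,a),$$
where $e_s$ is a standard unit vector. The expected discounted costs are $C(f)=g_f^Tc$ and $D^k(f)=g_f^Td^k$. Minimizing $C(f)$ subject to $D^k(f)\le\xi_k$ is equivalent to the following LP problem [2]:
$$\begin{aligned}\min_{\rho\ge0}\ \ &\rho^Tc\\ \text{s.t.}\ \ &\rho^Td^k\le\xi_k,\quad k\in\mathbb K,\\ &\sum_{(s,a)\in\mathcal K}\rho(s,a)\big(\delta(s',s)-\alpha p(s'|s,a)\big)=(1-\alpha)\gamma(s'),\quad s'\in S,\end{aligned}\tag{1}$$
where $\delta$ is the Kronecker delta.

## 3 Robust CMDP problem

Following [14], we write $p=\bar p+u$, where $\bar p$ is observed and the deviation $u$ belongs to $\mathfrak U=\prod_s\mathfrak U(s)$. Here $\mathfrak U(s)$ is a nonempty compact convex set of vectors $u(s)=(u(s'|s,a))_{a,s'}$ for which $\bar p+u$ consists of transition probabilities. The robust problem over stationary policies is
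$$\min_{z,\,f\in F_S}z\quad\text{s.t.}\quad\max_{u\in\mathfrak U}C(f,u)\le z,\qquad\max_{u\in\mathfrak U}D^k(f,u)\le\xi_k,\quad k\in\mathbb K.\tag{2}$$

For a fixed $f$, let $X_s(f)$ be the set of possible $s$-th rows of $P_f$, and let $h_s(v)=\max_{x\in X_s(f)}x^Tv$ be its support function. For $b\in\mathbb R^n$, define
$$R_f(b)=\max_{u\in\mathfrak U}\,(1-\alpha)\gamma^T(I-\alpha P_f(u))^{-1}b.$$
The first maximum in (2) is $R_f(c_f)$. By robust dynamic programming [3–5],
$$R_f(b)=(1-\alpha)\gamma^Tv,\quad\text{where $v$ is the unique solution of }\ v_s=b_s+\alpha h_s(v),\ s\in S.\tag{3}$$
Since $(I-\alpha P_f)^{-1}\ge I$ entrywise, we also have
$$R_f(b')\ge R_f(b)+(1-\alpha)\gamma^T(b'-b)\qquad\text{whenever }b'\ge b.\tag{4}$$

**Definition 1.** A *matrix occupation measure* of order $N$ for $f$ is a family of real symmetric $N\times N$ matrices $\rho(s,a)$ such that
$$\max_{u\in\mathfrak U}C(f,u)=\lambda_{\max}\Big(\sum_{(s,a)\in\mathcal K}c(s,a)\rho(s,a)\Big)\qquad\text{for every }c\in\mathbb R^{\mathcal K}.$$

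Taking $c$ to be a negative unit vector shows that $\rho(s,a)\succeq0$, and taking $c=\pm\mathbf 1$ shows that these matrices sum to $I$. A measure of order $N$ exists if and only if there are symmetric matrices $E_s$ of order $N$ with
$$R_f(b)=\lambda_{\max}(E(b))\quad\text{for all }b\in\mathbb R^n,\qquad E(b)=\sum_sb_sE_s.\tag{5}$$
Indeed, we take $E_s=\sum_a\rho(s,a)$ in one direction and $\rho(s,a)=f(s,a)E_s$ in the other.

A *density matrix* is a real symmetric matrix $Y\succeq0$ of trace one. The *joint numerical range* of symmetric matrices $H_1,\dots,H_m$ of order $N$ is the set of vectors $(\operatorname{tr}H_jY)_{j=1}^m$, where $Y$ ranges over the density matrices [20]. Equivalently, it is the compact convex set with support function $v\mapsto\lambda_{\max}(\sum_jv_jH_j)$. We call it a numerical range of order $N$.

**Assumption 1.** For each $s\in S$, the set $\mathfrak U(s)$ is a numerical range of order $N_s$.

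Diagonal matrices give polytopes. The unit ball of $\mathbb R^\ell$, $\ell\ge2$, is a numerical range of order $\ell$, because for $y=(y_1,\tilde y)$,
$$\|y\|_2=\lambda_{\max}\begin{pmatrix}y_1&\tilde y^T\\ \tilde y&-y_1I\end{pmatrix}.\tag{6}$$
Numerical ranges are closed under affine maps and, by Kronecker sums, under Cartesian products. Thus Assumption 1 covers one ellipsoid per state as well as one ellipsoid per state-action pair.

We first work with a more general family, which has the factor structure of [6]. For $i=1,\dots,r$, let $X_i\subset\mathbb R^n$ be the numerical range of matrices $(H_{ij})_{j=1}^n$ of order $N_i$, and write $H_i(v)=\sum_jv_jH_{ij}$. Let $w_1,\dots,w_r\in\mathbb R^n$ be nonnegative and nonzero. Suppose that
$$P(x)=P_0+\sum_{i=1}^rw_ix_i^T\tag{7}$$
is stochastic for every $x\in X=\prod_iX_i$. Define the polynomials
$$\Delta(x)=\det(I-\alpha P(x)),\qquad\omega(x)^T=(1-\alpha)\gamma^T\operatorname{adj}(I-\alpha P(x)),$$
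and the worst-case cost $R(b)=\max_{x\in X}\omega(x)^Tb/\Delta(x)$.

We call a polynomial $\phi(x)$ *multi-affine* if it is affine in each vector $x_i$. Its *lift* $\widehat\phi$ is obtained by replacing $x_{ij}$ with $I\otimes\dots\otimes H_{ij}\otimes\dots\otimes I$, where $H_{ij}$ occupies the $i$-th factor. The lift is a symmetric matrix of order $\prod_iN_i$.

**Lemma 1.**

(i) The polynomials $\Delta$ and $\omega_s$ are multi-affine, and $\kappa_i=\omega^Tw_i$ does not depend on $x_i$.

(ii) Let $\phi$ be multi-affine. If $Y_1,\dots,Y_r$ are density matrices and $x_{ij}=\operatorname{tr}H_{ij}Y_i$, then $\operatorname{tr}\big(\widehat\phi\,(Y_1\otimes\dots\otimes Y_r)\big)=\phi(x)$. If $\phi$ vanishes on $X$, then $\widehat\phi=0$.

*Proof.* For every $b$,
$$\omega(x)^Tb=-(1-\alpha)\det\begin{pmatrix}I-\alpha P(x)&b\\ \gamma^T&0\end{pmatrix}.$$
The vector $x_i$ enters this determinant and $\Delta$ only through a rank-one term with a fixed column vector. Both are therefore affine in $x_i$. When $b=w_i$, adding multiples of the last column to the other columns removes $x_i$. This proves (i).

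The trace formula holds for monomials, and hence for $\phi$. The matrix $\widehat\phi$ is a linear combination of Kronecker products of symmetric matrices, so it lies in the span of the products $Y_1\otimes\dots\otimes Y_r$. If $\phi$ vanishes on $X$, then $\widehat\phi$ is also orthogonal to this span, and thus it is zero. ∎

A multi-affine polynomial that is nonnegative on $X$ need not have a positive semidefinite lift. The next lemma shows that the polynomials arising from costs do. It is closely related to Atkinson's theorem that an operator determinant which is positive on product vectors is positive definite [15]. We give a direct proof by dynamic programming.

**Lemma 2.** We have $\widehat\Delta\succ0$. For every initial distribution $\gamma$ and every $b\in\mathbb R^n$, the matrix $R(b)\widehat\Delta-\sum_sb_s\widehat\omega_s$ is positive semidefinite and singular. Consequently,
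$$R(b)=\lambda_{\max}\Big(\sum_sb_s\,\widehat\Delta^{-1/2}\,\widehat\omega_s\,\widehat\Delta^{-1/2}\Big).$$

*Proof.* We use induction on $r$. For $r=0$, all the matrices are scalars and the claim is immediate.

Let $r\ge1$, and fix $i$. Freezing $x_i$ at a point of $X_i$ gives a family (7) with $r-1$ factors, whose objects we mark by a prime. By Lemma 1(i), $\kappa_i=\omega'^Tw_i$. Let $\widehat\kappa_i'$ be its lift on these $r-1$ factors. Since $R'(-w_i)\le-(1-\alpha)\gamma^Tw_i$, the induction hypothesis with $b=-w_i$ gives
$$\widehat\kappa_i'\succeq(1-\alpha)(\gamma^Tw_i)\,\widehat\Delta'\succeq0.\tag{8}$$

Now fix $b$. Since the vectors $w_i$ are nonnegative, the map
$$v\mapsto b+\alpha P_0v+\alpha\sum_iw_i\lambda_{\max}(H_i(v))$$
is the componentwise maximum of $b+\alpha P(x)v$ over $x\in X$. It is therefore a contraction. Let $v$ be its fixed point, and put $t_i=\lambda_{\max}(H_i(v))$. For every $x$,
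$$(I-\alpha P(x))v-b=\alpha\sum_iw_i(t_i-x_i^Tv).$$
Multiplying by $\omega(x)^T$ yields the polynomial identity
$$(1-\alpha)(\gamma^Tv)\,\Delta(x)-\omega(x)^Tb=\alpha\sum_i\kappa_i(x)\,(t_i-x_i^Tv).\tag{9}$$
The right-hand side is nonnegative on $X$, and it vanishes when each $x_i$ maximizes $x_i^Tv$. Hence $(1-\alpha)\gamma^Tv=R(b)$.

We next lift (9). Up to the order of the factors, the lift of $\kappa_i(x)(t_i-x_i^Tv)$ is
$$\widehat\kappa_i'\otimes\big(t_iI-H_i(v)\big),$$
which is positive semidefinite by (8). If $y_i$ is an eigenvector of $H_i(v)$ for $t_i$, then all these matrices annihilate $y_1\otimes\dots\otimes y_r$. Thus $R(b)\widehat\Delta-\sum_sb_s\widehat\omega_s$ is positive semidefinite and singular.

Finally, $\Delta$ does not depend on $\gamma$, so we may take $\gamma$ uniform to prove $\widehat\Delta\succ0$. The inequality just proved with $b=w_1$, together with (8), gives $R(w_1)\widehat\Delta\succeq\widehat\kappa_1\succ0$. Since $R(w_1)>0$, the claim follows. ∎

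Under Assumption 1, let $\mathfrak U(s)$ be the numerical range of the matrices $(U(s'|s,a))_{a,s'}$. We apply the lemmas with one factor per state, $P_0=0$, $w_s=e_s$, and
$$H_{ss'}=\sum_af(s,a)\big(\bar p(s'|s,a)I+U(s'|s,a)\big),$$
so that $X_s=X_s(f)$. We define
$$\Omega_f(s,a)=f(s,a)\,\widehat\omega_s,\qquad\Delta_f=\sum_{(s,a)\in\mathcal K}\Omega_f(s,a).$$
We write $\widehat p(s'|s,a)$ for the matrix $\bar p(s'|s,a)I+U(s'|s,a)$ acting on the $s$-th factor.

**Theorem 1.** Let Assumption 1 hold. For every $f\in F_S$, we have $\Delta_f\succ0$, and
$$\rho_f(s,a)=\Delta_f^{-1/2}\,\Omega_f(s,a)\,\Delta_f^{-1/2}$$
is a matrix occupation measure of order $\prod_sN_s$. The balance equations hold in the form
$$\sum_{(s,a)\in\mathcal K}\Omega_f(s,a)\big(\delta(s',s)I-\alpha\widehat p(s'|s,a)\big)=(1-\alpha)\gamma(s')\Delta_f,\qquad s'\in S.$$
Moreover, the robust CMDP problem (2) is equivalent to
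$$\begin{aligned}\min_{z,\,f\in F_S}\ \ &z\\ \text{s.t.}\ \ &\sum_{(s,a)\in\mathcal K}\big(z-c(s,a)\big)\Omega_f(s,a)\succeq0,\\ &\sum_{(s,a)\in\mathcal K}\big(\xi_k-d^k(s,a)\big)\Omega_f(s,a)\succeq0,\quad k\in\mathbb K.\end{aligned}\tag{10}$$

*Proof.* On $X$ we have $P(x)\mathbf 1=\mathbf 1$, and thus $\sum_s\omega_s=\Delta$. Lemma 1(ii) gives $\Delta_f=\widehat\Delta$. Lemma 2 with $b=c_f$ then shows that $\rho_f$ is a matrix occupation measure. Multiplying the constraints of (10) on both sides by $\Delta_f^{-1/2}$ gives those of (2).

The balance equations are the lift of the identity $\omega(x)^T(I-\alpha P(x))=(1-\alpha)\Delta(x)\gamma^T$. Each product $\omega_s(x)x_{ss'}$ in this identity lifts to the product of the lifts, because $\omega_s$ does not depend on $x_s$. ∎

By Lemma 1(i), $\Omega_f$ is affine in each vector $f(s,\cdot)$. Hence
$$\Omega_f=\sum_\pi\Big(\prod_sf(s,\pi(s))\Big)\Omega_\pi,$$
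where $\pi$ ranges over the deterministic stationary policies. We obtain a relaxation of (10) by replacing these product weights with an arbitrary distribution $\mu$. For fixed $z$, its constraints are linear matrix inequalities in $\mu$.

Let $z_R$ be the value of this relaxation, $z^*$ the value of (2), and $z_{LP}(u)$ the value of (1) under $\bar p+u$. Infeasible problems have value $+\infty$.

**Corollary 1.** Under Assumption 1, $\sup_{u\in\mathfrak U}z_{LP}(u)\le z_R\le z^*$. If $K=0$, or if at most one state has several actions, then $z_R=z^*$.

*Proof.* The upper bound is clear. Let $(z,\mu)$ be feasible for the relaxation. Given $u$, choose density matrices $Y_s$ that represent the vectors $u(s)$. By Lemma 1(ii), the trace of $\Omega_\pi(s,a)$ against $\bigotimes_sY_s$ is $\det(I-\alpha P_\pi)\,g_\pi(s,a)$, computed under $\bar p+u$. Hence the convex combination of the vectors $g_\pi$ with weights proportional to $\mu(\pi)\det(I-\alpha P_\pi)$ is feasible for (1), with cost at most $z$.

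If $K=0$, the minimax theorem for compact convex $s$-rectangular sets provides $u^*$ with $z_{LP}(u^*)=z^*$; see [5] and [8, Lemma 8]. If at most one state has several actions, every $\mu$ is a product distribution. ∎

**Remark 1.** For $K=0$ and polytopes, Corollary 1 is the formula of [16] for the value of a discounted stochastic game. The corollary extends that formula to an opponent whose choices form a numerical range.

## 4 Ellipsoidal and polyhedral constraints

We now study how large the matrices must be and when they fail to exist. For Theorems 2 and 3, we use the following assumption, which also appears in [14].

**Assumption 2.** Every component of $\gamma$ is positive.

An ellipsoid is a set $\{\bar x+Gy:\|y\|_2\le1\}$, and its dimension is the rank of $G$. Two ellipsoids have the same *shape* if their matrices $GG^T$ are positive multiples of each other.

Fix $f$, and suppose that each $X_s(f)$ is a point or an ellipsoid of dimension at least two. Let there be $r$ shapes, represented by centered ellipsoids $\mathcal E_i$ with dimensions $\ell_i$ and support functions $\sqrt{q_i(v)}$. Let the rows of $\bar P$ be the centers of the sets $X_s(f)$. Define $w_i(s)$ to be the scale of $X_s(f)$ relative to $\mathcal E_i$ if it has that shape, and zero otherwise. For $\sigma\in\{\pm1\}^r$, consider
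$$v=b+\alpha\bar Pv+\alpha\sum_i\sigma_iw_i\sqrt{q_i(v)}.\tag{11}$$
In this equation, the rows of shape $i$ maximize the cost if $\sigma_i=1$ and minimize it if $\sigma_i=-1$. The right-hand side is a monotone contraction, so there is a unique solution $v_\sigma(b)$. Put $R_\sigma(b)=(1-\alpha)\gamma^Tv_\sigma(b)$. By (3), the choice $\sigma=\mathbf 1$ gives $R_f$.

**Lemma 3.** Let Assumption 2 hold.

(i) If a real polynomial $\Phi$ satisfies $\Phi(R_f(b),b)=0$ for all $b$, then $\Phi(R_\sigma(b),b)=0$ for all $\sigma$ and $b$.

(ii) For some $b$, the $2^r$ numbers $R_\sigma(b)$ are distinct.

The proof is given in Appendix A.

**Theorem 2.** Let Assumption 2 hold, and let the sets $X_s(f)$ be as above. The least order $N_f$ of a matrix occupation measure for $f$ satisfies
$$2^r\le N_f\le\ell_1\cdots\ell_r.$$
In particular, $N_f=2^r$ if all the ellipsoids have dimension two.

*Proof.* The family $P(x)=\bar P+\sum_iw_ix_i^T$, with $x_i\in\mathcal E_i$, has the form (7). Its dynamic programming equation is (11) with $\sigma=\mathbf 1$, so its worst-case cost is $R_f$. Lemma 2 and (6) give the upper bound.

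Conversely, suppose that (5) holds. Lemma 3(i), applied to $\Phi(z,b)=\det(zI-E(b))$, shows that every $R_\sigma(b)$ is an eigenvalue of $E(b)$. Lemma 3(ii) gives the lower bound. ∎

**Remark 2.** The experiments in [14] use constraints $\|u(s)\|_2\le m_2(s)$. If the only other effective constraints are the zero row sums, each $X_s(f)$ is a Euclidean ball in the hyperplane $\mathbf 1^Tx=1$. There is then only one shape, and order $n-1$ suffices for $n\ge3$. In contrast, $n$ ellipses of different shapes require order $2^n$, however small they are.

**Theorem 3.** Let Assumption 2 hold, and fix $f\in F_S$.

(i) Suppose that $X_s(f)$ is a point for every $s\ne s_0$. Then $f$ has a matrix occupation measure of order $N$ if and only if $X_{s_0}(f)$ is a numerical range of order $N$.

(ii) Suppose that $X_s(f)\subseteq\tilde X_s$ for all $s$, where each $\tilde X_s$ is a point or an ellipsoid of dimension at least two, with support function $\tilde h_s$. Suppose also that $(h_s)_s=(\tilde h_s)_s$ on some nonempty open subset of $\mathbb R^n$. Then $f$ has a matrix occupation measure if and only if $X_s(f)=\tilde X_s$ for all $s$.

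*Proof.* Both "if" statements follow from Lemma 2. For the converses, assume (5).

For (i), define $b(v,t)$ to have the components $v_s-\alpha h_s(v)$ for $s\ne s_0$ and $v_{s_0}-\alpha t$ for $s=s_0$. This vector is linear in $(v,t)$. By (3) and (4), we have $t\ge h_{s_0}(v)$ if and only if $R_f(b(v,t))\le(1-\alpha)\gamma^Tv$. The latter condition reads
$$\alpha tE_{s_0}\succeq E(b(v,0))-(1-\alpha)(\gamma^Tv)I.$$
Also $E_{s_0}\succ0$, since $R_f(-e_{s_0})<0$. Multiplying on both sides by $(\alpha E_{s_0})^{-1/2}$ expresses $h_{s_0}(v)$ as the largest eigenvalue of a symmetric matrix of order $N$ that is linear in $v$.

For (ii), put $b(v)=v-\alpha h(v)$ and $\tilde b(v)=v-\alpha\tilde h(v)$. Then $\tilde b(v)\le b(v)$, and $R_f(b(v))=(1-\alpha)\gamma^Tv$ by (3). The continuous function
$$v\mapsto\det\big((1-\alpha)(\gamma^Tv)I-E(\tilde b(v))\big)$$
therefore vanishes on the given open set. It is real analytic outside finitely many subspaces of codimension at least two, whose complement is connected and dense. Hence it vanishes everywhere. It follows that
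$$R_f(\tilde b(v))\ge(1-\alpha)\gamma^Tv=R_f(b(v))\qquad\text{for all }v.$$
By (4) and Assumption 2, $\tilde b=b$. Thus $\tilde h=h$, and the sets coincide. ∎

**Remark 3.** Suppose that the only uncertain row ranges over the intersection $X$ of an ellipsoid and a polyhedron. Then a matrix occupation measure exists exactly when $X$ is itself a polytope or an ellipsoid. To see this, restrict both sets to the affine hull of $X$. If $X$ is not a polytope, it has dimension at least two, and the relative interior of the polyhedron contains a boundary point of the ellipsoid. The support functions of $X$ and the ellipsoid agree near an outer normal at this point, so Theorem 3(ii) applies.

We turn to the values of the worst-case costs. We consider sets of the form used in [14], with an ellipsoidal cone constraint:
$$\mathfrak U(s)=\mathcal E(s)\cap\Pi(s),\qquad\mathcal E(s)=\big\{u(s)\in\Lambda(s):\|M(s)^Tu(s)+m_0(s)\|_2\le m_2(s)\big\}.\tag{12}$$
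Here $\Pi(s)$ is a polyhedron, $\Lambda(s)$ is an affine subspace on which $\sum_{s'}u(s'|s,a)=0$ for all $a$, and $\mathcal E(s)$ is bounded. A *rational model* consists of rational $\alpha,\gamma,\bar p,c,f$ and sets (12) with rational coefficients. Its worst-case cost is $R_f(c_f)$.

**Assumption 3.** For each $s$, we have $\bar p+u\ge0$ on the whole ellipsoid $\mathcal E(s)$.

The *conjugates* of an algebraic number are the roots of its minimal polynomial over $\mathbb Q$. The number is *totally real* if all its conjugates are real.

**Theorem 4.** Fix a rational $\alpha\in(0,1)$.

(i) A number is the worst-case cost of a rational model satisfying Assumption 3 if and only if it is a totally real algebraic number and the largest of its conjugates.

(ii) A number is the worst-case cost of a rational model if and only if it is a real algebraic number.

In both cases, a number of degree $d$ is attained with $d+1$ states and one action per state.

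*Proof.* Appendix B constructs the required models. Necessity in (ii) follows from the Tarski–Seidenberg theorem, since the worst-case cost is first-order definable over the reals with rational coefficients.

For necessity in (i), let $v$ solve (3) with $b=c_f$. Let $u^*(s)\in\mathfrak U(s)$ attain the maximum that defines $h_s(v)$. Let $\mathcal E'(s)$ be the part of $\mathcal E(s)$ on which the constraints of $\Pi(s)$ that are active at $u^*(s)$ hold with equality. Near $u^*(s)$, this set lies in $\Pi(s)$. Hence $u^*(s)$ is a local, and thus global, maximizer of the same linear function over $\mathcal E'(s)$. By Assumption 3, $\prod_s\mathcal E'(s)$ is a valid uncertainty set. The vector $v$ solves (3) for this set as well, so the worst-case cost is unchanged.

The set $\mathcal E'(s)$ is a bounded sublevel set of a rational convex quadratic function on a rational affine subspace. Completing the square shows that its support function is $y\mapsto\bar u^Ty+\sqrt{y^T\Sigma y}$, with rational $\bar u$ and rational $\Sigma\succeq0$. By rational diagonalization and Lagrange's four-square theorem, $\Sigma=GG^T$ for a rational matrix $G$ with at least two columns. By (6), $\mathcal E'(s)$ is a numerical range of rational matrices.

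For this uncertainty set, the matrices $\Omega_f(s,a)$ are therefore rational. By Theorem 1,
$$\det\Big(z\Delta_f-\sum_{(s,a)\in\mathcal K}c(s,a)\Omega_f(s,a)\Big)$$
is a nonzero polynomial in $\mathbb Q[z]$ with only real roots, and the largest root is the worst-case cost. All the conjugates of this cost are among those roots. ∎

**Remark 4.** Under Assumption 3, the number $\sqrt2$ is a worst-case cost, whereas $-\sqrt2$ and $\sqrt[3]2$ are not, for any number of states. Both become possible when the nonnegativity constraints cut the ellipsoids. Since some totally real quintics have Galois group $S_5$, six states suffice, even under Assumption 3, for a cost that cannot be expressed by radicals. Part (i) also characterizes the optimal values of unconstrained rational robust MDPs with one ellipsoid in the simplex per state-action pair, because these have deterministic optimal policies [3, 4].

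## 5 Machine replacement problem

We consider a small variant of the machine replacement problem in [14, 21]. The machine is good ($s^1$), worn ($s^2$), or failed ($s^3$), and the actions are "do not repair" ($a^1$) and "repair" ($a^2$). A good machine is never repaired, a failed one always is, and a worn one is repaired with probability $\tau$. Every repair leads to $s^1$. The observed probabilities without repair are
$$\bar p(\cdot|s^1,a^1)=\big(\tfrac12,\tfrac14,\tfrac14\big),\qquad\bar p(\cdot|s^2,a^1)=\big(\tfrac14,\tfrac12,\tfrac14\big).$$
In each row, the two probabilities of changing state range over the disc of radius $1/4$ around $(1/4,1/4)$. We take $\alpha=1/2$ and start at $s^1$.

The disc is the numerical range of $(Z_1/4,Z_2/4)$, where
$$Z_1=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad Z_2=\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$
Put $V=8\tau I+(1-\tau)(4I+Z_1+Z_2)$. Lifting the first row of the adjugate gives
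$$\begin{aligned}128\,\Omega_f(s^1,a^1)&=8\,I\otimes V,&\qquad128\,\Omega_f(s^2,a^1)&=8(1-\tau)\,Z_1\otimes I,\\ 128\,\Omega_f(s^2,a^2)&=8\tau\,Z_1\otimes I,&128\,\Omega_f(s^3,a^2)&=(1-\tau)\,Z_1\otimes Z_2+Z_2\otimes V.\end{aligned}$$
These four matrices of order four evaluate every cost under every stationary policy.

Let the working costs in the three states be $0$, $1$, and $2$. For $\tau=0$, the determinant of the first constraint in (10) is proportional to
$$6190z^4-7885z^3+3282z^2-492z+24.$$
Its roots are approximately $0.110$, $0.133$, $0.493$, and $0.538$. The largest is the worst-case cost and the smallest is the best-case cost. The middle roots arise when one uncertain row maximizes the cost and the other minimizes it.

Next, let the opportunity cost be $1$ at $(s^2,a^2)$ and $0$ elsewhere, with $\xi_1=1/10$. Taking a Schur complement in the second constraint of (10), we obtain
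$$(1-\tau)\begin{pmatrix}361&49\\49&281\end{pmatrix}\succeq328\,\tau I.$$
The smallest eigenvalue of the displayed $2\times2$ matrix is $321-\sqrt{4001}$.

For every $\tau$ and $u$, the vector $v=(I-\alpha P_f)^{-1}c_f$ is smallest at $s^1$. Indeed, $v\le4$ gives $v(s^1)\le2$, whereas a minimum attained at another state is at least $2$. Thus the working cost is nonincreasing in $\tau$, and an optimal stationary policy is given by
$$\tau^*=\frac{321-\sqrt{4001}}{649-\sqrt{4001}}\approx0.440.$$

## 6 Conclusion

When the uncertainty set at each state is a joint numerical range, a stationary policy has a matrix-valued occupation measure that evaluates all its worst-case costs. For ellipsoids, the order is governed by the number of shapes. It can be exponential in the number of states, so the reformulation does not give a polynomial-time algorithm in general. Its symmetry, however, identifies exactly which numbers occur as worst-case costs for ellipsoids in the simplex. We leave open the exact least order for ellipsoids of dimension greater than two, and the size of the gap in Corollary 1 when $K\ge1$.

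## Appendix A. Proof of Lemma 3

The map $b\mapsto v_\sigma(b)$ is a homeomorphism of $\mathbb R^n$. It is Lipschitz by the contraction property, and (11) gives its continuous inverse. Hence there is an open ball $O$ on which $q_i(v_\sigma(b))>0$ for all $i$ and $\sigma$. At the corresponding points, the inverse map is analytic with Jacobian $I-\alpha P(x)$, where
$$P(x)=\bar P+\sum_iw_ix_i^T,\qquad x_i=\sigma_i\nabla\sqrt{q_i}(v)\in\mathcal E_i.$$
This Jacobian is nonsingular because $P(x)$ is stochastic. Thus $v_\sigma$ is real analytic on $O$. Let $\mathcal M$ be the field of fractions of the real analytic functions on $O$.

Each $q_i$ is positive semidefinite of rank at least two, so it is irreducible in $\mathbb R[v]$. The forms $q_i$ are pairwise nonproportional, so no nonempty product of distinct ones is a square in $\mathbb R(v)$. Therefore
$$L=\mathbb R(v)[t_1,\dots,t_r]\big/\big(t_1^2-q_1,\dots,t_r^2-q_r\big)$$
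is a field, and the products $\prod_{i\in J}t_i$, $J\subseteq\{1,\dots,r\}$, form a basis over $\mathbb R(v)$. In $L$, define
$$\beta=v-\alpha\bar Pv-\alpha\sum_iw_it_i,\qquad\zeta=(1-\alpha)\gamma^Tv.$$
Since $v_\sigma$ is an open map, its components are algebraically independent. The substitution $v\mapsto v_\sigma$, $t_i\mapsto\sigma_i\sqrt{q_i(v_\sigma)}$ therefore defines an embedding $\iota_\sigma:L\to\mathcal M$. It sends $\beta$ to the vector of coordinate functions $b$, and it sends $\zeta$ to $R_\sigma$.

*Part (i).* By hypothesis, $\iota_{\mathbf 1}(\Phi(\zeta,\beta))=0$, so $\Phi(\zeta,\beta)=0$ in $L$. Regard $\Phi(\zeta,\beta)$ as a polynomial in $(v,t)$ and reduce it using $t_i^2=q_i(v)$. All its coefficients in the above basis vanish. Hence it vanishes at every real point with $t_i^2=q_i(v)$ for all $i$. Evaluating at the solution of (11) proves (i).

*Part (ii).* Let $L_0=\mathbb R(\beta)$. The $n$ components of $\beta$ are algebraically independent, because their images in $\mathcal M$ are. Since $L$ is finitely generated of transcendence degree $n$, the extension $L/L_0$ is finite. We have
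$$v=(I-\alpha\bar P)^{-1}\Big(\beta+\alpha\sum_jw_jt_j\Big),$$
so $L=L_0(t)$. Substituting this expression into $t_i^2-q_i(v)=0$ gives $r$ equations of degree at most two in $t$ over $L_0$. By Sylvester's determinant identity, their Jacobian determinant at $t$ is
$$\Big(\prod_i2t_i\Big)\frac{\det(I-\alpha P(x))}{\det(I-\alpha\bar P)},\qquad x_i=\frac{\nabla q_i(v)}{2t_i}.$$
This element is nonzero, since its image under $\iota_{\mathbf 1}$ is nonzero. The $[L:L_0]$ conjugates of $t$ are thus distinct isolated solutions of these equations, and Bézout's theorem gives $[L:L_0]\le2^r$.

The $2^r$ embeddings $\iota_\sigma$ agree on $L_0$ and are distinguished by the signs of the functions $\iota_\sigma(t_i)$. They are therefore all the embeddings over $L_0$. Consequently, $\prod_\sigma(z-R_\sigma)$ is the characteristic polynomial of $\zeta$ over $L_0$, which is a power of its minimal polynomial.

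We show that $R_{\mathbf 1}$ is a simple root. Let $T$ be the right-hand side of (11) with all signs positive. For $b\in O$ and $\sigma\ne\mathbf 1$,
$$Tv_\sigma-v_\sigma=2\alpha\sum_{i:\,\sigma_i=-1}w_i\sqrt{q_i(v_\sigma)}$$
is nonnegative and nonzero. Iterating the monotone contraction $T$ gives $v_{\mathbf 1}\ge Tv_\sigma$. By Assumption 2, $R_{\mathbf 1}(b)>R_\sigma(b)$.

The characteristic polynomial is therefore the minimal polynomial, and its roots $R_\sigma$ are distinct analytic functions on $O$. They take distinct values at some point of $O$. ∎

## Appendix B. Models with a prescribed worst-case cost

Let $\theta$ be a real algebraic number of degree $d$. Take $S=\{0,1,\dots,d\}$ with one action per state, and let $\gamma$ and all the observed rows be uniform. We parametrize a deviation by $x\in\mathbb R^d$, with $u(j|s)=x_j$ for $j\ge1$ and $u(0|s)=-\sum_jx_j$. Given positive definite matrices $Q_s$ of order $d$, define
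$$\mathcal E(s)=\{x:\alpha^2x^TQ_s^{-1}x\le1\},\qquad\Pi(s)=\{x:\bar p+u\ge0\}.$$
For rational $Q_s$, these sets have the form (12) with rational coefficients, by the factorization used in the proof of Theorem 4. For a vector $\eta=(\eta_0,\dots,\eta_d)$, write $y=(\eta_j-\eta_0)_{j=1}^d$, and consider the equations
$$\gamma^T\eta=\theta,\qquad y^TQ_sy=(\eta_s-c_s)^2,\quad s\in S.\tag{13}$$

**Lemma 4.** Suppose that real vectors $\eta,c$ and matrices $Q_s\succ0$ satisfy (13). Suppose also that, for every $s$, we have $\eta_s>c_s$ and
$$x_s^*=\frac{Q_sy}{\alpha(\eta_s-c_s)}\in\Pi(s).$$
Then the worst-case cost is $\theta$.

*Proof.* Put $v=\eta+\frac{\alpha\theta}{1-\alpha}\mathbf 1$, so that $(1-\alpha)\gamma^Tv=\theta$. A deviation $x$ contributes $x^Ty$ to the expected next value. Its maximum over $\mathcal E(s)$ is $(\eta_s-c_s)/\alpha$, and this is attained at $x_s^*\in\Pi(s)$. Hence $c_s+\alpha h_s(v)=\alpha\gamma^Tv+\eta_s=v_s$, and (3) applies. ∎

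It remains to make $c$ and $Q_s$ rational. Let $F=\mathbb Q(\theta)$. The algebra $F_{\mathbb R}=F\otimes_{\mathbb Q}\mathbb R$ is a product of copies of $\mathbb R$ and $\mathbb C$, one for each real embedding of $F$ and one for each pair of complex embeddings. We let the first coordinate correspond to the given embedding $F\subset\mathbb R$, and we indicate coordinates by superscripts. The field $F$ is dense in $F_{\mathbb R}$.

**Lemma 5.** Suppose that $\eta\in F_{\mathbb R}^{d+1}$, $c\in\mathbb R^{d+1}$, and real symmetric matrices $Q_s$ satisfy (13) in $F_{\mathbb R}$. Suppose also that $y_1,\dots,y_d$ is a real basis of $F_{\mathbb R}$. Then there are solutions of (13) arbitrarily close to this one with $\eta\in F^{d+1}$ and with $c$ and all $Q_s$ rational.

*Proof.* The linear map $Q\mapsto y^TQy$ from real symmetric matrices to $F_{\mathbb R}$ is onto, because the pairwise products of a basis span a unital algebra. Approximate $c$ by a rational vector $c'$. Approximate $\eta_1,\dots,\eta_d$ in $F$, and determine $\eta_0'\in F$ from $\gamma^T\eta'=\theta$.

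Surjectivity persists under small perturbations, with a continuous right inverse. Hence $y'^TQy'=(\eta_s'-c_s')^2$ has a real solution close to $Q_s$. In a rational basis of $F$, this is a linear system with rational coefficients. Its rational solutions are dense among its real solutions. ∎

We now give a starting solution for each part of Theorem 4. In each case, the remaining hypotheses of Lemma 4 hold strictly in the first coordinate. They therefore persist under the approximation in Lemma 5.

*Part (i).* Let the conjugates be $\theta_1=\theta$ and $\theta_2,\dots,\theta_d<\theta$. Then $F_{\mathbb R}=\mathbb R^d$, with coordinate vectors $\epsilon_1,\dots,\epsilon_d$. We identify real numbers with multiples of the identity of this algebra. Put
$$r_0=r_1=1,\qquad r_j=\tfrac12(d+1)(\theta_1-\theta_j)>0\quad(j\ge2).$$
Given $B>0$, let $a=\theta_1-\big(B+\sum_{j\ge2}r_j\big)/(d+1)$, and define
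$$\begin{aligned}&\eta_0=a,&&\eta_1=a+B,&&\eta_j=a+r_j(1-2\epsilon_j)\quad(j\ge2),\\ &c_0=a-1,&&c_1=a+B-1,&&c_j=a\quad(j\ge2).\end{aligned}$$
Then $\gamma^T\eta=(\theta_1,\dots,\theta_d)$, which is the element $\theta$ of $F_{\mathbb R}$. Moreover, $(\eta_s-c_s)^2=r_s^2$ and $\eta_s^{(1)}-c_s=r_s>0$. The elements $y_1=B$ and $y_j=r_j(1-2\epsilon_j)$, $j\ge2$, form a basis. For small $\varepsilon>0$, the matrices
$$Q_s=r_s^2\operatorname{diag}\Big(\frac{1-(d-1)\varepsilon}{B^2},\frac{\varepsilon}{r_2^2},\dots,\frac{\varepsilon}{r_d^2}\Big)$$
are positive definite and satisfy (13).

These matrices tend to zero as $B\to\infty$ and $\varepsilon\to0$. We may therefore arrange that $\bar p+u>0$ on every $\mathcal E(s)$. Lemmas 5 and 4 give a rational model with worst-case cost $\theta$ that satisfies Assumption 3.

*Part (ii).* Choose $\eta\in F_{\mathbb R}^{d+1}$ with $\gamma^T\eta=\theta$ such that $y$ is a basis and $\eta_s^{(j)}\ne\eta_s^{(1)}$ for all $s$ and all real coordinates $j\ne1$. These conditions exclude only a proper algebraic subset of the affine space $\gamma^T\eta=\theta$. Put $c_s=\eta_s^{(1)}-\varepsilon$. For small $\varepsilon>0$, the element $a_s=(\eta_s-c_s)^2$ is positive in every real coordinate, and its first coordinate is $\varepsilon^2$.

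Let $\mathbf e$ be the column of the standard real basis elements of $F_{\mathbb R}$, consisting of $1$ in each real factor and $1,\mathrm i$ in each complex factor. Define a block diagonal matrix $B_s$ as follows. For a real coordinate $a$ of $a_s$, use the block $(a)$. For a complex coordinate $a$, use
$$\begin{pmatrix}\lambda+\operatorname{Re}a&\tfrac12\operatorname{Im}a\\ \tfrac12\operatorname{Im}a&\lambda\end{pmatrix}$$
with $\lambda$ large. Then $B_s\succ0$ and $\mathbf e^TB_s\mathbf e=a_s$. Write $\mathbf e=Wy$ with an invertible real matrix $W$, which does not depend on $\varepsilon$. The matrices $Q_s=W^TB_sW$ are positive definite and satisfy (13).

In the first coordinate, $Wy^{(1)}=(1,0,\dots,0)^T$. Hence
$$x_s^*=\frac{Q_sy^{(1)}}{\alpha\varepsilon}=\frac{\varepsilon}{\alpha}\,W^T(1,0,\dots,0)^T,$$
which lies in the interior of $\Pi(s)$ for small $\varepsilon$. Lemmas 5 and 4 give a rational model with worst-case cost $\theta$. This completes the proof of Theorem 4. ∎

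## References

[1] Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley (1994)

[2] Altman, E.: Constrained Markov Decision Processes. Chapman & Hall/CRC (1999)

[3] Iyengar, G.N.: Robust dynamic programming. Math. Oper. Res. 30, 257–280 (2005)

[4] Nilim, A., El Ghaoui, L.: Robust control of Markov decision processes with uncertain transition matrices. Oper. Res. 53, 780–798 (2005)

[5] Wiesemann, W., Kuhn, D., Rustem, B.: Robust Markov decision processes. Math. Oper. Res. 38, 153–183 (2013)

[6] Goyal, V., Grand-Clément, J.: Robust Markov decision processes: beyond rectangularity. Math. Oper. Res. 48, 203–226 (2023)

[7] Kumar, N., Derman, E., Geist, M., Levy, K.Y., Mannor, S.: Policy gradient for rectangular robust Markov decision processes. Advances in Neural Information Processing Systems 36 (2023)

[8] Suilen, M., Pérez, G.A.: The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698 (2026)

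[9] Zhong, H., Ye, Y.: Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131 (2026)

[10] Asadi, A., Chatterjee, K., Montaseri, A., Shafiee, A.: On the complexity of discounted robust MDPs with $L_p$ uncertainty sets. arXiv:2605.07459 (2026)

[11] Wang, Y., Miao, F., Zou, S.: Robust constrained reinforcement learning. arXiv:2209.06866 (2022)

[12] Kitamura, T., Ghosh, A., Ayoub, A., Chu, T.D., Szepesvári, C.: Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177 (2026)

[13] Varagapriya, V., Singh, V.V., Lisser, A.: Rank-1 transition uncertainties in constrained Markov decision processes. Eur. J. Oper. Res. 318 (2024)

[14] Varagapriya, V.: Transition uncertainties in constrained Markov decision models: a robust optimization approach. arXiv:2503.12238 (2025)

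[15] Atkinson, F.V.: Multiparameter Eigenvalue Problems, Volume I: Matrices and Compact Operators. Academic Press (1972)

[16] Attia, L., Oliu-Barton, M.: A formula for the value of a stochastic game. Proc. Natl. Acad. Sci. USA 116, 26435–26443 (2019)

[17] Attia, L., Oliu-Barton, M.: Shapley–Snow kernels, multiparameter eigenvalue problems and stochastic games. arXiv:1810.08798 (2018)

[18] Nie, J., Parrilo, P.A., Sturmfels, B.: Semidefinite representation of the $k$-ellipse. In: Algorithms in Algebraic Geometry, IMA Vol. Math. Appl. 146, 117–132. Springer (2008)

[19] Helton, J.W., Vinnikov, V.: Linear matrix inequality representation of sets. Commun. Pure Appl. Math. 60, 654–674 (2007)

[20] Plaumann, D., Sinn, R., Weis, S.: Kippenhahn's theorem for joint numerical ranges and quantum states. arXiv:1907.04768 (2019)

[21] Delage, E., Mannor, S.: Percentile optimization for Markov decision processes with parameter uncertainty. Oper. Res. 58, 203–213 (2010)
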